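# Multi-task Learning on Gaussian Mixture Models without Separation: Minimax Rates and Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Related clustering tasks can be learned jointly when their Gaussian mixture models (GMMs) have similar discriminant coefficients. Existing theory for this model requires well-separated clusters, and its leading error term is that of the pooled sample. In this work, we remove the separation condition and ask whether $K$ tasks of size $n$ are still worth $nK$ observations. For estimating the discriminant coefficient, they are not. The minimax rate depends on $n$ and $K$ separately and has up to five phases, including $(n^2K)^{-1/16}$, $(n^4K)^{-1/28}$, and a plateau. The phase diagram changes when the smallest admissible value of $w(1-w)$, where $w$ is the mixture proportion, crosses $1/6$, and again when it crosses $1/12$. Away from these two values, our bounds match up to constants in every dimension, except in two ranges of $K$ where they match up to $n^{\alpha}$ for every $\alpha>0$. We also obtain the minimax excess mis-clustering error up to constants, and show that it has none of these transitions.

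*Keywords: Multi-task learning, Gaussian mixture models, weak separation, minimax rate, incidental parameters, cumulants*

## 1 Introduction

### 1.1 Gaussian mixture models with weak separation

A binary GMM is a distribution $(1-w)\mathcal N(\mu_1,\Sigma)+w\mathcal N(\mu_2,\Sigma)$ on $\mathbb R^p$. Its posterior log-odds is affine, with slope $\beta=\Sigma^{-1}(\mu_2-\mu_1)$, the discriminant coefficient. When the clusters are well separated, $\beta$ can be estimated at a parametric rate (Cai, Ma and Zhang, 2019).

Without separation the model is singular, and the rates are slower (Heinrich and Kahn, 2018; Doss et al., 2023). For two components with an unknown common covariance, the minimax rate for the mixing measure is $n^{-1/8}$ in one dimension (Wu and Yang, 2020) and $(p/n)^{1/8}$ in general (Bui, 2026). The mixture proportion is known to affect singular rates (Manole and Ho, 2020). It also matters in projection pursuit: skewness fails at $w=1/2$, and kurtosis fails at $w(1-w)=1/6$ (Peña and Prieto, 2001; Radojičić, Nordhausen and Virta, 2021). All of these works concern a single mixture.

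### 1.2 Multi-task learning

Tian, Weng, Xia and Feng (2022), building on Duan and Wang (2023), studied $K$ GMMs whose discriminant coefficients lie within distance $h$ of a center. The other parameters vary across tasks. With $n$ observations per task and no outlier tasks, their EM algorithm has error of order
$$\sqrt{p/(nK)}+\sqrt{\log K/n}+h\wedge\sqrt{(p+\log K)/n}.$$
They call the first term the oracle rate, since it is the rate for identical tasks. Later work treats federated EM (Tian, Weng and Feng, 2024) and contamination under locally strongly convex losses (Tian, Li and Avella Medina, 2026). Nguyen and Couillet (2023) compute asymptotic Bayes risks for isotropic mixtures.

The guarantee above assumes a large signal-to-noise ratio (SNR) in every task, although the parameter space imposes no such condition. Borrowing strength matters most when no task shows its clusters on its own. This suggests a question: *on the whole parameter space, is a shared discriminant coefficient enough to attain the oracle rate $(p/(nK))^{1/8}$?*

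### 1.3 Our contributions and paper structure

Let the proportions lie in $(c_w,1-c_w)$, and put $q_0=c_w(1-c_w)$. Define
$$r=\Big(\frac p{nK}\Big)^{1/8}+\mathbb 1\{q_0<1/6\}\Big(\frac p{n^2K}\Big)^{1/12},$$
and define $\rho$ by Table 1.

| Range of $K$ | $q_0>1/6$ | $1/12<q_0<1/6$ | $q_0<1/12$ |
|---|---|---|---|
| $[1,n^{1/3}]$ | $(nK)^{-1/8}$ | $(n^2K)^{-1/16}$ | $(n^2K)^{-1/16}$ |
| $[n^{1/3},n^{2/3}]$ | $n^{-1/6}$ | $(n^2K)^{-1/16}$ | $(n^2K)^{-1/16}$ |
| $[n^{2/3},n^{5/4}]$ | $(n^4K)^{-1/28}$ | $(n^4K)^{-1/28}$ | $(n^4K)^{-1/28}$ |
| $[n^{5/4},n^2]$ | $(nK)^{-1/12}$ | $(nK)^{-1/12}$ | $(n^4K)^{-1/28}$ |
| $[n^2,n^3]$ | $(n^2K)^{-1/16}$ | $(n^2K)^{-1/16}$ | $(n^4K)^{-1/28}$ |
| $[n^3,\infty)$ | $(n^2K)^{-1/16}$ | $(n^2K)^{-1/16}$ | $(nK)^{-1/16}$ |

*Table 1: The rate $\rho$. The two thresholds correspond to $c_w\approx0.211$ and $c_w\approx0.092$.*

Our contributions are as follows.

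(i) We show that the minimax rate for a task's discriminant coefficient is $r+\rho+h\wedge(p/n)^{1/8}$, with the $n^\alpha$ qualification in Theorem 3. Here $r$ is the cost of the direction and $\rho$ is the cost of the length. The case $K=1$ has the known single-task order. To our knowledge, the other rates and both transitions of the multi-task rate are new.

(ii) We construct an estimator from cumulant identities in which the mixture proportion cancels. It adapts to $h$ and needs no initialization or label alignment.

(iii) We show that the minimax excess mis-clustering error has order $(p/(nK))^{1/8}+n^{-1/8}+h\wedge(p/n)^{1/8}$.

Several of our tools are borrowed. Fitting directional moments on a net, and the hard family for the term $(p/(nK))^{1/8}$, follow Wu and Yang (2020), Doss et al. (2023) and Bui (2026). Moment-matching priors are classical (Cai and Low, 2011). The principle that the first identifying moment sets a low-SNR rate is familiar from multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020).

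Section 2 gives the setting, method and theory. Section 3 discusses limitations. The proofs are in the supplementary materials.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\wedge,\vee$ denote minimum and maximum. Constants $c,C,A$, and those implicit in $\lesssim$ and $\asymp$, depend only on the model constants and on the numbers $\delta,\alpha$ in the theorems.

## 2 Multi-task Learning without Separation

### 2.1 Problem setting

Task $k\in\{1,\dots,K\}$ supplies $n$ unlabeled observations from a binary GMM with parameters $(w_k,\mu_{k1},\mu_{k2},\Sigma_k)$ and discriminant coefficient $\beta_k$. All observations are independent. Following Tian et al. (2022), $\overline\Theta(h)$ is the set of parameters such that, for some $\bar\beta$ and all $k$,
$$\|\mu_{k1}\|\vee\|\mu_{k2}\|\le M,\quad w_k\in(c_w,1-c_w),\quad c_\Sigma^{-1}I\preceq\Sigma_k\preceq c_\Sigma I,\quad\|\beta_k-\bar\beta\|\le h.$$
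There are no outlier tasks.

Our estimation loss is $d(\beta,\beta')=\|\beta-\beta'\|\wedge\|\beta+\beta'\|$. We leave $w_k$ out of the loss because it is not identifiable at $\beta_k=0$. For a classifier $\mathcal C$, let $\mathcal R_k(\mathcal C)$ be its error probability on a new observation from task $k$, minimized over the two labelings, minus the Bayes error.

### 2.2 Method

**Cumulants.** For a univariate binary GMM with component variance $\sigma^2$, write
$$q=w(1-w),\quad m=\mu_2-\mu_1,\quad\gamma=m/\sigma^2,\quad D=m^2,\quad v=qD.$$
Its cumulants are $\kappa_2=\sigma^2+v$ and $\kappa_j=m^jP_j(w)$ for $j\ge3$, where $P_2=q$ and $P_{j+1}=qP_j'$. Hence
$$\begin{gathered}\kappa_3^2=v^2(D-4v),\qquad\kappa_4=v(D-6v),\qquad\kappa_5=\kappa_3(D-12v),\\ \kappa_6=v(D^2-30vD+120v^2),\qquad\kappa_8=v(D^3-126vD^2+1680v^2D-5040v^3).\end{gathered}\tag{1}$$
Substitution gives
$$\begin{gathered}U_1:=\kappa_6+30\kappa_3^2=vD^2,\qquad U_2:=4\kappa_4^2-3\kappa_3\kappa_5=v^2D^2,\\ U_3:=\tfrac12(\kappa_5^2-\kappa_4\kappa_6-6\kappa_3^2\kappa_4)=v^3D^2,\qquad W:=\kappa_2^2U_1-2\kappa_2U_2+U_3=vD^2\sigma^4,\\ V:=\kappa_8+42\kappa_3\kappa_5+84\kappa_4^2=vD^3=\gamma^2W.\end{gathered}\tag{2}$$

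Given at least 80 observations, we form ten equal blocks. In each block we estimate $\kappa_2,\dots,\kappa_8$ by averaging Fisher's unbiased $k$-statistics over disjoint groups of eight. The *product estimator* of a monomial with at most ten cumulant factors uses a different block for each factor. It is unbiased and extends linearly to polynomials.

**Direction.** Let $\kappa_j(b)$ be a task's $j$-th cumulant after projection on $b$. Let $G_4(b,b')$ and $G_6(b,b')$ be the averages over tasks of
$$\kappa_4(b')\kappa_2(b)^2-\kappa_4(b)\kappa_2(b')^2\quad\text{and}\quad\kappa_3(b)^2\kappa_2(b')^3-\kappa_3(b')^2\kappa_2(b)^3.$$
These compare kurtosis and squared skewness in two directions. Each $G_j$ is an antisymmetric polynomial, homogeneous of degree $j$ in each argument. We write $\|\cdot\|_\infty$ for the supremum norm over pairs of unit vectors.

**Length.** For a trial value $s>0$ of $|\gamma|$, put $E=s^2\kappa_2^2$. The following functions test whether $E\ge D$:
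$$\begin{aligned}
\Psi_1&=-\kappa_4E^2+U_1E-6U_2,\\
\Psi_2&=\kappa_3^2(E^4-12\kappa_4E^2-72U_2)-\kappa_3\kappa_5E^3,\\
\Psi_3&=\kappa_4+E^2/8,\\
\Psi_4&=-8\kappa_4^2+(E+4u)(12u-E)(\kappa_4-uE-6u^2),\\
\Psi_5&=\kappa_4-E^2f(\kappa_3^2/E^3).
\end{aligned}$$
Here $u\ge0$ solves $u^2(E+4u)=\kappa_3^2$. The function $f$ is used only when $q_0>1/6$. It is defined by $f(q^2(1-4q))=q(1-6q)$ for $q\in[q_0,1/4]$, and extended as a constant to larger arguments.

Giving $\kappa_j$ weight $j$ for $j\ge3$ and $E$ weight 2, these functions are homogeneous of weights $\omega=8,14,4,8,4$. We estimate $\Psi_1,\Psi_2,\Psi_3$ by product estimators. In $\Psi_4$ and $\Psi_5$ we plug in estimates of $\kappa_2,\kappa_3$ from one block, and use other blocks for the product estimators of $\kappa_4$ and $\kappa_4^2$.

Each entry of Table 1 belongs to one of five cases.

| Case | Entry of Table 1 | Tests |
|---|---|---|
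| (a) | $\rho=(nK)^{-1/16}$ | none |
| (b) | $q_0>1/12$, $\rho=(nK)^{-1/12}\vee(n^2K)^{-1/16}$ | $\Psi_1$ |
| (c) | $\rho=(n^4K)^{-1/28}\le n^{-1/6}$ | $\Psi_2,\Psi_3$ |
| (d) | $\rho=(n^2K)^{-1/16}\ge n^{-1/6}$ | $\Psi_4$ |
| (e) | $q_0>1/6$, $\rho=(nK)^{-1/8}\vee n^{-1/6}$ | $\Psi_5$ |

We split each task into three parts of size $\lfloor n/3\rfloor$, keeping the third for clustering. Below, $A_0,\dots,A_3$ are large constants.

**Algorithm 1.** If $r>1$, return $\widehat\beta=0$. Otherwise:

1. Cut each first part into subsamples of size $n'=\lfloor n/3\rfloor\wedge\lceil80r^{-4}\rceil$. Take a geodesic $1/24$-net $\mathcal N$ of the sphere with $|\mathcal N|\le e^{Cp}$.
2. At each point of $\mathcal N^2$, estimate $G_j$ by the trimmed mean of the product estimators from all subsamples (Lemma 3, with $x=\lceil A_0p\rceil$). Let $\widehat G_j$ be a polynomial, homogeneous of degree $j$ in each argument, that best fits these values in maximum norm.
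3. Put $\lambda=A_1(r+\|\widehat G_4\|_\infty^{1/4}+\|\widehat G_6\|_\infty^{1/6})^{-2}$ if $q_0<1/6$, and $\lambda=0$ otherwise. Over unit vectors, choose $\widehat b\in\arg\max_b\min_{b'}(\widehat G_4+\lambda\widehat G_6)(b,b')$.
4. Project the second parts on $\widehat b$. Average the estimates over tasks to get $\widehat V,\widehat W,\widehat U_1,\widehat\Psi(s)$. Let $s_0$ be the smallest $s\ge0$ with $s^2\widehat W-\widehat V\ge-A_2(nK)^{-1/2}$. In case (a), or if $s_0\ge\rho^{1/3}$, put $\widehat g=s_0$.
5. Otherwise, let $s_1$ be the smallest positive multiple $s$ of $\rho$ with $\widehat\Psi(s)\ge-A_3s^{\omega-2}\rho^2$ for every test of the case. Put $\widehat g=s_1$ in cases (c)–(e). In case (b), put $\widehat g=s_1\wedge s_2$, where $s_2=A_3(|\widehat U_1|+\rho^6)^{1/6}$.
6. Return $\widehat\beta=\widehat g\,\widehat b$.

If the condition defining $s_0$ or $s_1$ has no solution, that quantity is set to 1.

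### 2.3 Theory

**Assumption 1.** (i) $M>0$, $c_\Sigma>1$ and $c_w\in(0,1/2)$ are fixed and known, with $q_0\notin\{1/12,1/6\}$. (ii) $n\ge240$, $p\le nK$ and $h\le1$.

**Remark 1.** There is no SNR condition, and $n$ may be much smaller than $p$. The restrictions on $p$ and $h$ only keep the rates bounded.

**Theorem 1** (Upper bound of the estimation error). *Under Assumption 1, for every $\delta\in(0,1)$ there are estimators $\widehat\beta_k$, not depending on $h$, with the following property. For every parameter in $\overline\Theta(h)$ and each $k$, with probability at least $1-\delta$,*
$$d(\widehat\beta_k,\beta_k)\lesssim r+\rho+h\wedge(p/n)^{1/8}.$$

**Theorem 2** (Upper bound of the excess mis-clustering error). *In the same sense, there are classifiers $\widehat{\mathcal C}_k$ with*
$$\mathcal R_k(\widehat{\mathcal C}_k)\lesssim\psi:=(p/(nK))^{1/8}+n^{-1/8}+h\wedge(p/n)^{1/8}.$$

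The next two theorems give the corresponding lower bounds.

**Theorem 3** (Lower bound of the estimation error). *Let Assumption 1 hold and fix $\alpha>0$. Put $\rho_\alpha=n^{-\alpha}\rho$ if $n^{2/3}<K<n^{2/3+\alpha}$, or if $q_0>1/6$ and $n^{1/3}<K\le n^{2/3}$. Otherwise put $\rho_\alpha=\rho$. Then*
$$\inf_{\widehat\beta_1}\sup_{\overline\Theta(h)}\mathbb P\Big(d(\widehat\beta_1,\beta_1)\ge c\{r+\rho_\alpha+h\wedge(p/n)^{1/8}\}\Big)\ge\frac14.$$

**Theorem 4** (Lower bound of the excess mis-clustering error). *Under Assumption 1,*
$$\inf_{\widehat{\mathcal C}_1}\sup_{\overline\Theta(h)}\mathbb P\big(\mathcal R_1(\widehat{\mathcal C}_1)\ge c\psi\big)\ge\frac14.$$

We make four remarks on these bounds.

- **The oracle rate can fail with few tasks.** Let $h=0$, $q_0<1/6$ and $K\le n^{2/3}$. The oracle rate is attainable if and only if $K\lesssim p^2$. For fixed $p$, the $K$ tasks are worth only $n\sqrt K$ observations.
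- **The exponents come from products of cumulants.** At a small SNR $\Delta$, the product $\kappa_{j_1}\cdots\kappa_{j_l}$ has size $\Delta^{\sum j_i}$, and its task average has noise $(n^lK)^{-1/2}$. The length is determined once enough products are visible to eliminate the unknown proportions. For example, $\kappa_3^2\kappa_4^2$ produces the exponent $1/28$.
- **The thresholds have different causes.** Below $1/6$, the fourth cumulants of different tasks can cancel. Below $1/12$, the average of $\Psi_1$ can have a false root smaller than the true one.
- **Varying proportions alone cause the loss.** In all our hard instances, every task has mean zero and identity total covariance. The loss does not appear in $\psi$, because the estimation of each task's own proportion already costs $n^{-1/8}$ there.

## 3 Discussions

The proportions act as incidental parameters in the sense of Neyman and Scott (1948). Near the singularity they change the minimax exponent, and even the constant $c_w$ affects it.

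Several questions remain. We have not determined the subpolynomial factors in the two exceptional ranges of Theorem 3, or the rates at $q_0\in\{1/12,1/6\}$. The direction step takes time exponential in $p$, so the results are statements about information. Outlier tasks, unequal sample sizes and more than two clusters are not covered.

# Supplementary Materials

## S.1 Proof of Theorem 1

### S.1.1 Lemmas

**Lemma 1.** *For a univariate GMM with $q>q_0$:*

*(i) We have*
$$\begin{aligned}\Psi_1&=(E-D)\,vD\,\{6q(D+E)-E\},\\ \Psi_2&=(E-D)\,\kappa_3^2\,(E^3+12vE^2+72v^2E+72v^2D),\\ 8\Psi_3&=E^2-D^2+(1-4q)(1+12q)D^2.\end{aligned}$$

*(ii) $\Psi_4\ge0$ if $E\ge D$, and $\Psi_4\le-cD^3(D-E)$ if $E\le D$.*

*(iii) When $q_0>1/6$, $\Psi_5\ge0$ if $E\ge D$, and $\Psi_5\le-cD(D-E)$ if $E\le D$.*

**Lemma 2.** *Consider $N\ge80$ observations from a projected task with $|m|\lesssim L\lesssim1$. Each block estimate has error $O(N^{-1/2})$ in every fixed moment norm. For a monomial with $l$ factors of order at least 3, the product estimator has standard deviation $\lesssim N^{-1/2}(L^3+N^{-1/2})^{(l-1)\vee0}$.*

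**Lemma 3** (Trimmed mean; cf. Lugosi and Mendelson, 2021). *Let $T_1,\dots,T_N$ be independent with $\mathbb ET_i^2\le\varsigma^2$, and let $x\ge1$ be an integer. Set the $3x\wedge N$ values of largest modulus to zero, and average all $N$ values. With probability at least $1-3e^{-x}$, the result is within $C\varsigma\sqrt{x/N}$ of $N^{-1}\sum_i\mathbb ET_i$.*

### S.1.2 Main proof of Theorem 1

Since $\|\beta_k\|\lesssim1$, we may assume $r\le1$. We use a bounded number of events, each of which fails with probability at most a small multiple of $\delta$.

**(I) Direction.** We show that
$$\operatorname{dist}(\bar\beta,\mathbb R\widehat b)\lesssim h+r.\tag{S.1}$$
Put $L=\|\bar\beta\|\lesssim1$. We may assume $p\ge2$ and $L\ge A(h+r)$ for a large $A$, since (S.1) is trivial otherwise. Let $b^*=\bar\beta/L$.

Fix a task, and let $\Gamma=\Sigma+q\Sigma\beta\beta^\top\Sigma$ be its total covariance. Put
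$$X=(b^{*\top}\Sigma\beta)^2\kappa_2(b'),\qquad Y=(b'^\top\Sigma\beta)^2\kappa_2(b^*).$$
Then $X\asymp L^2$ and $0\le Y\lesssim L^2$. Since $\Gamma\beta=(1+q\beta^\top\Sigma\beta)\Sigma\beta$, Pythagoras' theorem in the $\Gamma$-inner product gives
$$X-Y=\frac{\kappa_2(b^*)\kappa_2(b')}{(1+q\beta^\top\Sigma\beta)^2}\big\{\operatorname{dist}_\Gamma^2(\beta,\mathbb Rb')-\operatorname{dist}_\Gamma^2(\beta,\mathbb Rb^*)\big\}\ge c\operatorname{dist}^2(\bar\beta,\mathbb Rb')-Ch^2.$$
The task's contribution to $G=G_4+\lambda G_6$ at $(b^*,b')$ is
$$(X-Y)\big\{q(6q-1)(X+Y)+\lambda q^2(1-4q)(X^2+XY+Y^2)\big\}.$$
The factor in braces is $\asymp L^2$ if $q_0>1/6$ and $\lambda=0$. It is also $\asymp L^2$ for any $q_0$ if $\lambda L^2$ is bounded and exceeds a large constant. Indeed, the first term suffices for $q\ge1/5$, and the second dominates for $q<1/5$. In both situations,
$$G(b^*,b')\ge L^2\{c\operatorname{dist}^2(\bar\beta,\mathbb Rb')-Ch^2\}.\tag{S.2}$$

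Next we bound the estimation error. There are $N\asymp nK/n'$ subsamples, equally many from each task. By Lemma 2, their estimates have root mean squares $\lesssim L^4+n'^{-1/2}$ for $G_4$ and $\lesssim L^6+n'^{-1}$ for $G_6$. The choice of $n'$ gives $\sqrt{p/N}\lesssim r^2$ and $n'^{-1/2}\sqrt{p/N}\lesssim r^4$. When $q_0<1/6$, it also gives $n'^{-1}\sqrt{p/N}\lesssim r^6$. Lemma 3 and a union bound therefore give errors $\lesssim L^2r^2$ and $\lesssim L^4r^2$ on $\mathcal N^2$.

Along a great circle, $\widehat G_j-G_j$ is a trigonometric polynomial of degree at most 6. By Bernstein's inequality it is $6\|\widehat G_j-G_j\|_\infty$-Lipschitz in each argument. Its supremum norm is thus at most twice its maximum modulus on $\mathcal N^2$. Hence
$$\|\widehat G_4-G_4\|_\infty\lesssim L^2r^2,\qquad\|\widehat G_6-G_6\|_\infty\lesssim L^4r^2\quad(\text{the latter if }q_0<1/6).\tag{S.3}$$

We have $\|G_j\|_\infty\lesssim L^j$. Applying (S.2) with $b'\perp b^*$ and a deterministic weight $C/L^2$ shows that $\|G_4\|_\infty^{1/4}+\|G_6\|_\infty^{1/6}\asymp L$. When $q_0<1/6$, (S.3) transfers this to the estimates. So for large $A_1$, the algorithm's $\lambda$ satisfies the condition for (S.2), and $\widehat G=\widehat G_4+\lambda\widehat G_6$ has $\|\widehat G-G\|_\infty\lesssim L^2r^2$.

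By the choice of $\widehat b$,
$$\widehat G(\widehat b,b^*)\ge\min_{b'}\widehat G(b^*,b')\ge-CL^2(h^2+r^2).$$
Antisymmetry of $G$ gives $G(b^*,\widehat b)\lesssim L^2(h^2+r^2)$, and (S.2) gives (S.1).

**(II) Length.** Condition on $\widehat b$. Let $\gamma_k$ be the coefficient of projected task $k$, let $g_k=|\gamma_k|$, and let $g_-,g_+$ be the smallest and largest $g_k$. We show that
$$|\widehat g-g_+|\lesssim\rho+g_+-g_-.\tag{S.4}$$
A bar over $V$, $W$, $U_1$ or $\Psi$ denotes its average over tasks.

*Step 1: the pilot.* By Lemma 2 and Chebyshev's inequality, $\widehat V,\widehat W,\widehat U_1$ have errors $\lesssim(nK)^{-1/2}$. By (2), $s^2\overline W-\overline V$ is the average of $W_k(s^2-g_k^2)$, where $W_k\asymp g_k^6$. Thus
$$s_0\le g_+,\qquad g_-^7(g_--s_0)_+\lesssim(nK)^{-1/2}.$$
This proves (S.4) in case (a).

In the other cases $(nK)^{-1/2}\le\rho^4$, so $g_-\ge\rho^{1/3}$ implies $s_0\ge g_--C\rho$. Hence (S.4) holds whenever $s_0\ge\rho^{1/3}$. If $s_0<\rho^{1/3}$, then $g_-\lesssim\rho^{1/3}$, which we now assume.

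Define
$$a_k=\frac{|m_k|}{\kappa_{2,k}}=\frac{g_k}{1+q_k\sigma_k^2g_k^2},\qquad\text{so that}\quad E-D=\kappa_{2,k}^2(s^2-a_k^2)\text{ in task }k.$$
We have $cg_k\le a_k\le g_k$ and $g_k-a_k\lesssim g_k^3$. If $a_k<g_-$, then $g_k\lesssim\rho^{1/3}$, so $a_k\ge g_--C\rho$. The extreme values $a_-,a_+$ therefore lie in $[g_--C\rho,g_+]$. It suffices to prove $|\widehat g-a_+|\lesssim\zeta:=\rho+a_+-a_-$.

From now on, $L$ is the smallest positive multiple of $\rho$ with $L\ge a_+$.

*Step 2: noise in the tests.* We claim that for $s\le L$,
$$\{\mathbb E|\widehat\Psi(s)-\overline\Psi(s)|^2\}^{1/2}\lesssim L^{\omega-3}\rho^3.\tag{S.5}$$

In case (b), Lemma 2 bounds the left side by a multiple of $L^2(nK)^{-1/2}+(n^2K)^{-1/2}\lesssim L^2\rho^6$.

In case (c), $K^{-1/2}=n^2\rho^{14}$ and $n^{1/2}\le\rho^{-3}$. By Lemma 2, the averaged estimate of a monomial with $1\le l\le4$ has standard deviation
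$$\lesssim K^{-1/2}n^{-l/2}(L/\rho)^{3l-3}\le\rho^5L^{3l-3}.$$
The monomials of $\Psi_2$ with $l=2,3,4$ have coefficients $O(L^6),O(L^4),O(1)$, respectively. So the error is $\lesssim L^9\rho^5$ for $\Psi_2$, and it is $\lesssim\rho^5$ for $\Psi_3$.

In cases (d) and (e), $n^{-1/2}\le\rho^3$. Write
$$\Psi_4=-8\kappa_4^2+F_1\kappa_4+F_0,\qquad\Psi_5=\kappa_4+F_2,$$
where $F_0,F_1,F_2$ are functions of $(\kappa_3,E)$ of weights $\omega_i=8,4,4$.

These functions are locally Lipschitz on $\mathbb R\times[0,\infty)$, with gradients of polynomial growth. Indeed, $F_0$ and $F_1$ are polynomials in $E$, $uE$ and $u^2$, and
$$|\partial u/\partial\kappa_3|\le(E+4u)^{-1/2},\qquad|\partial u/\partial E|\le1/12.$$
Also, $f$ is Lipschitz and eventually constant, so the partial derivatives of $F_2$ are $O(\sqrt E)$ and $O(E)$.

The rescaled arguments $(\kappa_3/L^3,E/L^2)$ are bounded, and are estimated with error $O((\rho/L)^3)$ in every fixed moment norm. By homogeneity, $\widehat F_i-F_i$ has root mean square $\lesssim L^{\omega_i-3}\rho^3$. This controls the terms $\widehat F_0-F_0$, $(\widehat F_1-F_1)\kappa_4$ and $\widehat F_2-F_2$.

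The remaining errors are $-8(\widehat\kappa_4\widehat\kappa_4'-\kappa_4^2)+\widehat F_1(\widehat\kappa_4-\kappa_4)$ in case (d) and $\widehat\kappa_4-\kappa_4$ in case (e). They are centered and independent across tasks. Their averages have standard deviations $\lesssim L^4(nK)^{-1/2}+(n^2K)^{-1/2}\lesssim L^4\rho^4$ and $\lesssim\rho^4$, respectively. This proves (S.5).

There are $L/\rho$ grid points up to $L$. Chebyshev's inequality and a union bound show that at all of them,
$$|\widehat\Psi(s)-\overline\Psi(s)|\le A_3L^{\omega-2}\rho^2.\tag{S.6}$$

*Step 3: locating the root.* In cases (c)–(e), Lemma 1 gives $\overline\Psi(L)\ge0$, so $s_1\le L\le a_-+\zeta$. In case (b), $U_1\asymp a_k^6$ in task $k$, and $\widehat U_1$ has error $\lesssim\rho^6$. Thus $a_-\le s_2\lesssim a_++\rho$. These bounds settle every case if $a_-\le A\zeta$.

Suppose then that $a_->A\zeta$, so $a_-\le L\le(1+1/A)a_-$. In case (b), for $s\le L$ and large $A$,
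$$6q(D+E)-E=(6q-\tfrac12)(D+E)+\tfrac12(D-E)\gtrsim D,$$
because $q_0>1/12$. Hence $\overline\Psi_1(L)\ge0$, and $s_1\le L$ in this case too. It remains to prove $s_1\ge a_--C\rho$.

Assume $\eta:=1-s_1/a_->0$. At $s=s_1$, every task has $D\asymp L^2$ and $D-E\gtrsim\eta L^2$. On the other hand, (S.6) gives $\overline\Psi(s_1)\ge-2A_3L^{\omega-2}\rho^2$.

In cases (b), (d) and (e), Lemma 1 gives $\overline\Psi(s_1)\le-c\eta L^\omega$, so $\eta\lesssim(\rho/L)^2$. In case (c), let $y$ be the average of $1-4q_k$. The two tests give
$$\eta y\lesssim(\rho/L)^2,\qquad\eta\lesssim y+(\rho/L)^2,$$
so $\eta^2\lesssim(\rho/L)^2$. In every case $\eta a_-\lesssim\rho$, which proves (S.4).

**(III) Conclusion.** Put $\bar\gamma=\widehat b^\top\bar\beta$. By (S.1), $\|\beta_k-\bar\gamma\widehat b\|\lesssim h+r$ for all $k$. Since $\gamma_k=\widehat b^\top\Sigma_k\beta_k/\widehat b^\top\Sigma_k\widehat b$, also $|\gamma_k-\bar\gamma|\lesssim h+r$. With (S.4), this gives $d(\widehat\beta,\beta_k)\lesssim r+\rho+h$.

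Let $\widetilde\beta_k$ be the output of Algorithm 1 on task $k$ alone. The bound just proved, with $K=1$ and $h=0$, gives $d(\widetilde\beta_k,\beta_k)\le\varepsilon:=C(p/n)^{1/8}$. Set $\widehat\beta_k=\widehat\beta$ if $d(\widehat\beta,\widetilde\beta_k)\le2\varepsilon$, and $\widehat\beta_k=\widetilde\beta_k$ otherwise. The triangle inequality gives $d(\widehat\beta_k,\beta_k)\le3\{d(\widehat\beta,\beta_k)\wedge\varepsilon\}$. ∎

### S.1.3 Proofs of lemmas

*Proof of Lemma 1.* Part (i) follows by substituting (1) and (2). Parts (ii) and (iii) are immediate when $D=0$, so let $D>0$.

For (ii), put $H=E+4u$. We claim that
$$\Psi_4=\frac{E-D}{u+v}\big\{uvH^2+2(v^3+3uv^2-4u^2v+4u^3)H+8v^4\big\}.$$
By homogeneity, take $v=1$. Then $D=Hu^2+4$, $\kappa_4=Hu^2-2$ and $E-D=(1+u)\{H(1-u)-4\}$. Both sides expand to
$$u(1-u)H^3+(2-14u^2+16u^3-8u^4)H^2-32u(1-u+u^2)H-32.$$
Since $3v^2-4uv+4u^2>0$, the factor in braces is at least $8v^4$. Also $4u^3\le\kappa_3^2\le D^3$, so $u+v\le2D$. This proves (ii).

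For (iii), both $q^2(1-4q)$ and $q(1-6q)$ have negative derivatives on $[q_0,1/4]$. So $f$ is Lipschitz and nondecreasing, and $f(\kappa_3^2/D^3)=q(1-6q)$. It follows that $\Psi_5\ge q(6q-1)(E^2-D^2)$ when $E\ge D$, with the reverse inequality when $E\le D$. ∎

*Proof of Lemma 2.* A block estimate averages $\asymp N$ independent unbiased terms with bounded moments. The first claim follows from the Marcinkiewicz–Zygmund inequality. For the second, write each factor as cumulant plus error and expand. Every random term contains an error factor. Now use the independence of the blocks and $|\kappa_j|\lesssim L^3$ for $j\ge3$. ∎

*Proof of Lemma 3.* Put $\tau=\varsigma\sqrt{N/x}$. The number of $i$ with $|T_i|>\tau$ has mean at most $x$. By Chernoff's bound, it exceeds $3x$ with probability at most $e^{-x}$. Otherwise, the trimmed sum is within $3x\tau$ of $\sum_iT_i\mathbb 1\{|T_i|\le\tau\}$. This sum has bias at most $N\varsigma^2/\tau=x\tau$. By Bernstein's inequality, it is within $Cx\tau$ of its mean with probability at least $1-2e^{-x}$. ∎

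## S.2 Proof of Theorem 3

### S.2.1 Lemmas

Let $\Delta>0$ be small. For $0\le\gamma\le2\Delta$, let $Q_{\gamma,w}$ be the univariate GMM with mean 0, total variance 1, proportion $w$ and coefficient $\gamma$. Thus $\sigma^2=1-qm^2$ and $m=\gamma\sigma^2=\gamma\{1+O(\Delta^2)\}$.

Place $Q_{\gamma,w}$ along a unit vector $b$, with independent standard normal coordinates orthogonal to $b$. For small $\Delta$, this is an admissible task with $\beta=\gamma b$.

Let $\theta_j=\int\mathrm{He}_j\,dQ_{\gamma,w}$ be the Hermite moments. Their exponential generating function is $\exp(\sum_{j\ge3}\kappa_jz^j/j!)$. Hence $\theta_1=\theta_2=0$, $\theta_j=\kappa_j$ for $j=3,4,5$, and $\theta_6=\kappa_6+10\kappa_3^2$.

A product $\theta_{j_1}\cdots\theta_{j_l}$ with all $j_i\ge3$ has *type* $(l,e)$, where $e=\sum_i(j_i-3)$. Two priors on $(\gamma,w)$ *match* a type if they give the same mean to every product of that type. Priors invariant under $w\mapsto1-w$ match every type with $l+e$ odd, since those means vanish.

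**Lemma 4.** *(i) Let $Q,Q',Q''$ be mixtures of the laws $Q_{\gamma,w}$. If $Q$ and $Q'$ have equal Hermite moments of all orders below a fixed $j_0$, then $\int(dQ-dQ')^2/dQ''\lesssim\Delta^{2j_0}$.*

*(ii) For a prior $\nu$, put $\mathbb P_\nu=\int Q_{\gamma,w}^{\otimes n}\,d\nu$. If $t:=n\Delta^6\le1$, then*
$$\chi^2(\mathbb P_{\nu'}\|\mathbb P_\nu)\lesssim\sum_{(l,e)\text{ unmatched}}\frac{(Ct)^l}{l!}(C\Delta^2)^e.$$

**Lemma 5.** *Fix $J\ge1$. Consider the functions $\kappa_3^{2j}$ and $\kappa_3^{2j}\kappa_4$ for $0\le j\le J$, together with one of these lists:*

- *List 1: $U_1$.*
- *List 2: $U_2$ and $\kappa_3\kappa_5$.*
- *List 3, allowed only if $q_0<1/12$: $U_1$, $U_2$ and $\kappa_3\kappa_5$.*

*There is $\lambda\in(1,2)$ such that, for all small $\Delta$, two priors give these functions equal means. One prior has $\gamma=\Delta$ and the other has $\gamma=\sqrt\lambda\Delta$. Both are invariant under $w\mapsto1-w$ and supported on admissible proportions.*

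### S.2.2 Main proof of Theorem 3

It suffices to treat each term separately. Whenever a prior is used, the proportions are drawn from it independently across tasks.

**(I) The terms involving $p$.** For large $p$, take $e^{cp}$ unit vectors with pairwise inner products of modulus at most $1/2$. We apply Fano's inequality to the hypotheses $\beta_1=\Delta b$, with standard normal data as the reference law. For bounded $p$, we use Le Cam's two-point method against that reference. In both situations, a Kullback–Leibler divergence of at most $c'p$ to the reference, for a small $c'$, gives a lower bound of order $\Delta$.

With $w=1/2$, each observation contributes $O(\Delta^8)$ by Lemma 4(i). Giving every task this law allows $\Delta\asymp(p/(nK))^{1/8}$. Giving it only to task 1, with the others standard normal, allows $\Delta\asymp h\wedge(p/n)^{1/8}$.

If $q_0<1/6$, draw each $w_k$ uniformly from the two solutions of $q=1/6$. This prior matches the reference on types $(1,0)$, $(1,1)$ and $(1,2)$. Lemma 4(ii) gives divergence $\lesssim t^2+t\Delta^6\lesssim n^2\Delta^{12}$ per task, which allows $\Delta\asymp(p/(n^2K))^{1/12}$. This term exceeds $(p/(nK))^{1/8}$ only if $K>np$, and then $t\le1$ holds.

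**(II) The term $\rho$ below the scale $n^{-1/6}$.** Let $\Delta\le n^{-1/6-\alpha/28}$. Then $t$ is at most a fixed positive power of $\Delta$, so we can fix $J$ with $t^{2J+2}\le\Delta^{16}$. Take the priors of Lemma 5. Only types with $l+e$ even need attention.

- The unmatched types with $e\le1$ contribute $O(t^{2J+2})$.
- Type $(2,2)$ consists of $\kappa_4^2$ and $\kappa_3\kappa_5$. Lists 2 and 3 match it. Otherwise it contributes $O(n^2\Delta^{16})$.
- Type $(1,3)$ consists of $\theta_6$. Lists 1 and 3 match it. Otherwise it contributes $O(n\Delta^{12})$.
- All remaining types contribute $\lesssim t^4\Delta^4+t^3\Delta^6+t^2\Delta^8+t\Delta^{10}\lesssim n^4\Delta^{28}+n\Delta^{16}$.

The three lists therefore give per-task divergences bounded by constant multiples of
$$n^2\Delta^{16},\qquad n^4\Delta^{28}+n\Delta^{12},\qquad n^4\Delta^{28}+n\Delta^{16}.$$
When $K$ times the divergence is small, the two joint laws have total variation distance at most $1/2$. Their coefficients differ by $(\sqrt\lambda-1)\Delta$. Le Cam's method gives lower bounds of orders
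$$(n^2K)^{-1/16},\qquad(n^4K)^{-1/28}\wedge(nK)^{-1/12},\qquad(n^4K)^{-1/28}\wedge(nK)^{-1/16},$$
each capped at $n^{-1/6-\alpha/28}$. The last requires $q_0<1/12$.

By Table 1, we obtain $\rho\wedge n^{-1/6-\alpha/28}$. This equals $\rho$ when $K\ge n^{2/3+\alpha}$. In the two exceptional ranges, $\rho\le n^{-1/6}$, so it is at least $n^{-\alpha}\rho$.

**(III) The term $\rho$ for few tasks.** If $q_0>1/6$ and $K\le n^{1/3}$, then $\rho\le r$ and Part (I) applies. It remains to treat $q_0<1/6$ and $K\le n^{2/3}$.

The function $q^2(1-4q)$ has its maximum $1/108$ at $q=1/6$. Fix $x^*$ and $\lambda\in(1,2)$ such that both $x^*$ and $x^*/\lambda^3$ lie in $(q_0^2(1-4q_0),1/108)$.

Let $\gamma\in\{\Delta,\sqrt\lambda\Delta\}$. For small $\Delta$, the intermediate value theorem gives two admissible proportions below $1/2$ with $\kappa_3=\sqrt{x^*}\Delta^3$. One has $q<1/6$ and the other has $q>1/6$. Their laws $Q_1,Q_2$ have fourth cumulants of opposite signs. Choose prior weights $\pi_1,\pi_2$ that make the mean of $\kappa_4$ zero.

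Let $Q_0$ be the mixture $\pi_1Q_1+\pi_2Q_2$ for $\gamma=\Delta$. For either value of $\gamma$, put $\xi_i=dQ_i/dQ_0-1$. In $L^2(Q_0)$, Lemma 4(i) gives $\|\xi_i\|^2\lesssim\Delta^8$ and $\|\sum_i\pi_i\xi_i\|^2\lesssim\Delta^{10}$. Thus, when $n\Delta^8\le1$,
$$\chi^2\Big(\sum_i\pi_iQ_i^{\otimes n}\,\Big\|\,Q_0^{\otimes n}\Big)=\sum_{i,j}\pi_i\pi_j(1+\langle\xi_i,\xi_j\rangle)^n-1\lesssim n\Delta^{10}+n^2\Delta^{16}.$$
Take $\Delta=c(n^2K)^{-1/16}$. Then $Kn^2\Delta^{16}=c^{16}$ and $Kn\Delta^{10}=c^{10}K^{3/8}n^{-1/4}\le c^{10}$. For small $c$, both joint laws are within total variation $1/4$ of $Q_0^{\otimes nK}$. Le Cam's method completes the proof. ∎

### S.2.3 Proofs of lemmas

*Proof of Lemma 4.* Here norms are taken under the standard Gaussian measure. We use Nelson's (1973) hypercontractive inequality: in any dimension, with multi-indices $\mathbf j$,
$$\Big\|\sum_{\mathbf j}c_{\mathbf j}\frac{\mathrm{He}_{\mathbf j}}{\mathbf j!}\Big\|_4^2\le\sum_{\mathbf j}3^{|\mathbf j|}\frac{c_{\mathbf j}^2}{\mathbf j!}.\tag{S.7}$$

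Let $\ell=\sum_j\theta_j\mathrm{He}_j/j!$ be the density of $Q_{\gamma,w}$ relative to $\mathcal N(0,1)$. With independent $B\sim\mathrm{Bernoulli}(w)$ and $Z\sim\mathcal N(0,1)$, we have $\theta_j=m^j\,\mathbb E(B-w+i\sqrt qZ)^j$. Hence $|\theta_j|\le(C\Delta)^j\sqrt{j!}$.

Jensen's inequality gives $\ell(z)\ge c\exp(-C\Delta^2z^2)$, so $\|1/\ell\|_4\lesssim1$. The same holds for mixtures. Part (i) now follows from (S.7) and
$$\mathbb E\{(\ell-\ell')^2/\ell''\}\le\|\ell-\ell'\|_4^2\,\|1/\ell''\|_2.\tag{S.8}$$

For (ii), use $\ell^{-2}=3-2\ell+(\ell-1)^2(1+2\ell)\ell^{-2}$ and $\|\ell-1\|_4^2\lesssim\Delta^6$. These give $\mathbb E\ell^{-2}\le1+C\Delta^6$. By convexity and $t\le1$, the reciprocal of the relative density of $\mathbb P_\nu$ has bounded $L^2$ norm.

Apply (S.8) and (S.7) in $n$ dimensions. The Hermite coefficients of $\mathbb P_\nu$ are the prior means of the products of the $\theta_j$. There are at most $\binom nl2^{l+e}$ multi-indices of type $(l,e)$. Each contributes at most $(C\Delta^2)^{3l+e}$, and contributes zero if the type is matched. ∎

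*Proof of Lemma 5.* Fix an interval $I=[q_1,1/4]$ with $q_0<q_1<1/4$, taking $q_1<1/12$ for List 3. Let $\mathbf F(q,D)$ be the vector of nonconstant functions to be matched. Each coordinate is a power of $D$ times a polynomial in $q$. It suffices to find $\lambda\in(1,2)$ such that
$$\min_{\|\xi\|=1}\Big\{\max_{q\in I}\xi^\top\mathbf F(q,1)-\min_{q\in I}\xi^\top\mathbf F(q,\lambda)\Big\}>0.\tag{S.9}$$
Indeed, as $\Delta\to0$, the ratio $D/\Delta^2$ tends uniformly to 1 or $\lambda$ under the two values of $\gamma$. So (S.9) persists for the two actual curves, with coordinates rescaled by powers of $\Delta$. Their convex hulls cannot be separated and must intersect. A common point gives two priors on $q$, which we symmetrize in $w$.

At $D=1$, the functions $\kappa_3^{2j}$, $\kappa_3^{2j}\kappa_4$, $U_1$ and $\kappa_3\kappa_5$ have distinct degrees $3j$, $3j+2$, $1$ and $4$ in $q$. They are therefore linearly independent. After adding $U_2$, the only linear relation, up to scale, is
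$$-\kappa_4+U_1-6U_2=0.\tag{S.10}$$
For Lists 1 and 2, no nontrivial combination of coordinates is constant. So (S.9) holds at $\lambda=1$, and by continuity for nearby $\lambda$.

For List 3, put $\varphi_\lambda(q)=q\{6q(1+\lambda)-\lambda\}$. Since $\varphi_1$ changes sign in $I$, some positive continuous probability density $\nu_1$ on $I$ has $\int\varphi_1\nu_1=0$. For $\lambda>1$ near 1, adding a small polynomial gives a positive probability density $\nu_\lambda$ with $\int\varphi_\lambda\nu_\lambda=0$.

The functions other than $U_2$, including the constant, have an invertible Gram matrix on $I$. Adding a second small polynomial therefore gives a positive probability density $\nu_\lambda'$ whose means of these functions at $D=\lambda$ equal those of $\nu_\lambda$ at $D=1$.

By Lemma 1(i), the combination $-\lambda^2\kappa_4+\lambda U_1-6U_2$ equals $(\lambda-1)\varphi_\lambda$ at $D=1$, and vanishes at $D=\lambda$. It has mean zero under both densities. So the means of $U_2$ agree as well.

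Suppose that (S.9) fails for some $\xi$. Equal means and full support force both $\xi^\top\mathbf F(\cdot,1)$ and $\xi^\top\mathbf F(\cdot,\lambda)$ to be constant. The first fact makes $\xi^\top\mathbf F$ a nonzero multiple of the left side of (S.10). At $D=\lambda$, that side equals $(1-\lambda)\lambda^2q\{6q(1+\lambda)-1\}$, which is not constant. This is a contradiction. ∎

## S.3 Proof of Theorem 2

We have $\rho\le n^{-1/8}$ and $(p/(n^2K))^{1/12}=\{(p/(nK))^{1/8}n^{-1/8}\}^{2/3}\le\psi$. Let $b$ be a unit vector parallel to $\widehat\beta_k$, chosen arbitrarily if $\widehat\beta_k=0$. Theorem 1 gives $\operatorname{dist}(\beta_k,\mathbb Rb)\lesssim\psi$.

At Mahalanobis separation $\Delta$, the Bayes error is $\inf_z\{(1-w)\Phi(-z)+w\Phi(z-\Delta)\}$, where $\Phi$ is the normal distribution function. It is Lipschitz in $\Delta$. Projection on $b$ reduces $\Delta$ by at most $\operatorname{dist}_{\Sigma_k}(\beta_k,\mathbb Rb)$. So it suffices to attain excess error $O(n^{-1/8})$ in the projected task, using the third part of its data.

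Put $\varepsilon=Cn^{-1/2}$. Choose an admissible univariate GMM whose first four cumulants are within $\varepsilon$ of their estimates. With the required probability, the true model qualifies. Mark the fitted parameters with hats, and label both models so that $m,\widehat m\ge0$.

By (1), $m\asymp|\kappa_3|^{1/3}+|\kappa_4|^{1/4}$. If $\widehat m\le A\varepsilon^{1/4}$, use a constant classifier. Its excess error is $\lesssim m\lesssim\varepsilon^{1/4}$. Otherwise use the fitted Bayes rule. For large $A$, we then have $m\asymp\widehat m$, and $\eta:=\varepsilon/m^4$ is small.

The map $(m,w)\mapsto(\kappa_3,\kappa_4)$ is injective for $m>0$. Indeed, $v$ is the unique positive root of the classical equation $2v^3+\kappa_4v=\kappa_3^2$ (see Lindsay, 1989), and then $D=6v+\kappa_4/v$ and $1-2w=\kappa_3/(vm)$. By (2), its Jacobian is $m^6(3P_3P_5-4P_4^2)/q=-m^6q\ne0$. So the map is bi-Lipschitz on compact sets. Applying this at $(1,w)$ and $(\widehat m/m,\widehat w)$ gives
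$$|\widehat m/m-1|+|\widehat w-w|\lesssim\eta.$$
The identity $1-2w=\kappa_3/(qm^3)$ improves the second bound to $|\widehat w-w|\lesssim\eta(m+|1-2w|)$.

The Bayes threshold is
$$\tau=\kappa_1+m\big(\tfrac12-w\big)+\frac{\kappa_2-v}{m}\log\frac{1-w}w.$$
Therefore $|\widehat\tau-\tau|\lesssim\eta(1+|1-2w|/m)\lesssim\eta(1+|\tau|)$. Since $\eta$ is small, the mixture density is $\lesssim(1+|\tau|)^{-2}$ between $\tau$ and $\widehat\tau$. The two posterior probabilities at $z$ differ by at most $\gamma|z-\tau|/2$. Integrating over this interval bounds the excess error by $Cm\eta^2\lesssim\varepsilon^{1/4}$. ∎

## S.4 Proof of Theorem 4

Encode the labels by $\pm1$. Let $S=wp_2-(1-w)p_1$, where $p_1,p_2$ are the component densities of task 1. Then $\mathcal R_1(\mathcal C)=\frac12(\|S\|_{L^1}-|\int\mathcal CS|)$. For two models with signed densities $S,S'$, the two excess errors of any classifier therefore sum to at least
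$$\frac12\min_\pm\big(\|S\|_{L^1}+\|S'\|_{L^1}-\|S\pm S'\|_{L^1}\big).\tag{S.11}$$

Place $Q_{\Delta,w}$ along $b$, with $w=1/2+a\Delta/4$ and $a\in\{0,\pm1\}$. With $\phi_p$ the standard normal density, Taylor expansion in $L^1$ gives
$$S(z)=\tfrac\Delta2(a+b^\top z)\phi_p(z)+O(\Delta^2).$$
Consequently, (S.11) is at least $c\Delta$ in each of two situations:

- $a=a'=0$ and $|b^\top b'|\le1/2$;
- $a=-a'=1$ and $b=b'$.

In both, the two affine functions have equal signs on one set and opposite signs on another. These sets can be chosen with Gaussian measure bounded below, and with both functions bounded away from zero on them. A classifier with excess error below $c\Delta/2$ thus identifies the true model within either family.

For large $p$, the families with $w=1/2$ in Section S.2.2(I) now give the terms $(p/(nK))^{1/8}$ and $h\wedge(p/n)^{1/8}$. For bounded $p$, both terms are $O(n^{-1/8})$.

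For the term $n^{-1/8}$, give all tasks the coefficient $\Delta b$. Let task 1 have $a=\pm1$ and the other tasks have $a=0$. In task 1, $\theta_3=O(\Delta^4)$, so one observation has $\chi^2$-divergence $\sum_{j\ge3}\theta_j^2/j!\lesssim\Delta^8$ from the standard normal law. With $\Delta=cn^{-1/8}$, the two joint laws are within total variation $1/2$. Le Cam's method completes the proof. ∎
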